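# On Doubling Solvers for Nonlinear Systems without Positive Real Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-minimizing methods that search along the function value halve the residual of a nonlinear system in $O(\nu^2/\mu^2)$ steps if the Jacobians have norm at most $\nu$ and symmetric part at least $\mu>0$ (Weiss, 1997). Faster methods are known for monotone and slightly non-monotone systems.

In this article the Jacobians are only assumed to be continuous and bounded on $\mathbb R^n$ and to stay uniformly away from matrices with an eigenvalue in $(-\infty,0]$. A bound for their resolvents defines two explicit numbers $\kappa$ and $\beta$; in the positive real case $\kappa=\nu/\mu$ and $\beta=0$. Given these bounds, a recursion using only function values halves residual and error with at most $48\kappa e^\beta\le400\kappa^2$ evaluations, from any starting point and in any dimension. In high dimensions, deterministic methods using function values and Jacobian-vector products need order $\kappa$ evaluations. Thus the order is optimal whenever $\beta$ is bounded, in particular if the resolvent bound is prescribed at a fixed number of points. For unbounded $\beta$ a gap remains, but $e^\beta$ cannot be replaced by $e^{c\beta}$ with $c<2/\pi$.

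## 1 Background

Let us consider a large system of nonlinear equations

$$f(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. All norms are Euclidean. Weiss [15, Theorem 6.3] investigates methods that minimize $\|f\|$ over search directions including $f(x_{k-1})$. If

$$z^Tf'(\xi)z\ge\mu\|z\|^2,\qquad\|f'(\xi)\|\le\nu\tag{2}$$

hold with $\mu>0$ on the search line, his estimate is

$$\|f(x_k)\|\le\left(1-\frac{\mu^2}{\nu^2}\right)^{1/2}\|f(x_{k-1})\|.\tag{3}$$

His estimates for two other directions also need positive real Jacobians, and he identifies this as the restrictive assumption.

If (2) holds everywhere, the extragradient method needs only $O(\nu/\mu)$ evaluations per digit [14]. This order is optimal; see [13] for a recent lower bound. For monotone $f$ a lower bound $\rho$ for the singular values of $f'$ also gives linear convergence [3], and restarting the anchored method of Yoon and Ryu [17] gives the order $\nu/\rho$.

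Beyond monotonicity, Alacaoglu, Kim and Wright [1] treat cohypomonotone maps with modulus below $1/\nu$. Gadjov and Pavel [7] study dynamics for hypomonotone maps with a Lipschitz inverse. Such assumptions amount to one or two quadratic inequalities. Continuation arguments give solvability under far weaker conditions, see for example [4], and Gaponenko [8] turns continuation into a nested iteration for monotone equations. For linear systems the attainable rates follow from potential theory [6].

Our aim is an estimate of the type (3) without any condition on the symmetric part or on second derivatives. We assume that on all of $\mathbb R^n$ the matrices $f'(\xi)$ and $(f'(\xi)+tI)^{-1}$, $t\ge0$, are uniformly bounded. Theorem 5.3 shows that a generalized condition number $\kappa$ then takes over the role of $\nu/\mu$. The order $\kappa^2$ of (3) is always attained. The optimal order $\kappa$ is attained for every class given by a fixed number of resolvent inequalities. We know of no published dimension-independent linear rate in this generality.

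## 2 Methods and Assumptions

We use the methods of [15, Section 2] in the following form.

**Definition 2.1** A *norm-minimizing orthogonalization method* chooses $x_k$ as a minimizer of $\|f\|$ on $x_{k-1}+\operatorname{span}(q_{k-\sigma_k,k},\ldots,q_{k-1,k})$. The vectors $q_{k-i,k}$ are the *search directions*.

**Definition 2.2** Let $\nu>0$, let $G$ be a non-empty compact subset of $\{\zeta\in\mathbb C:|\zeta|\le\nu\}$, and let

$$\delta(t)=\min_{\zeta\in G}|t+\zeta|.$$

The class $\mathcal F(\nu,G)$ consists of the continuously differentiable maps $f:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, that satisfy

$$\|f'(\xi)\|\le\nu,\qquad\|(f'(\xi)+tI)z\|\ge\delta(t)\|z\|\tag{4}$$

for all $\xi,z\in\mathbb R^n$ and $t\ge0$. The set $G$ is *admissible* if it does not meet $(-\infty,0]$. In this case

$$\kappa=\exp\int_0^\infty\left(\frac1{\delta(t)}-\frac1{t+\nu}\right)dt,\qquad
\beta=\int_0^\infty\frac{\sqrt{1-\delta'(t)^2}}{\delta(t)}\,dt.\tag{5}$$

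The special form of $\delta$ is no restriction. For $A=f'(\xi)$ and $\|z\|=1$ the number

$$\zeta=z^TAz+i\sqrt{\|Az\|^2-(z^TAz)^2}\tag{6}$$

satisfies $|t+\zeta|=\|(A+tI)z\|$. These numbers and their conjugates form the scaled relative graph of $A$ [12]. If $\|f'\|\le\nu$ and $G$ is the closure of all numbers (6), then (4) holds with the best possible $\delta$. By compactness, this $G$ is admissible exactly if no limit of Jacobians has an eigenvalue in $(-\infty,0]$.

Under (2) we may take $G=\{\mu\}$, which gives $\kappa=\nu/\mu$ and $\beta=0$.

The function $\delta$ has Lipschitz constant 1, and $t-\nu\le\delta(t)\le t+\nu$. Therefore $1\le\kappa<\infty$ for admissible $G$, and for every $T>0$

$$\int_0^T\frac{dt}{\delta(t)}\le\log\big(\kappa(1+T/\nu)\big).\tag{7}$$

Suppose that besides $\|f'\|\le\nu$ only $m$ inequalities $\|(f'(\xi)+t_iI)z\|\ge\delta_i\|z\|$ with $t_i\ge0$, $\delta_i>0$ are known. By (6) they describe exactly the class $\mathcal F(\nu,G)$ with

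$$G=\{\zeta:\ |\zeta|\le\nu,\ |t_i+\zeta|\ge\delta_i\ \text{ for } i=1,\ldots,m\}.\tag{8}$$

**Lemma 2.3** *Let $G$ be admissible. Then $e^\beta\le3e\kappa$. If $G$ consists of $m$ points or has the form (8), then $\beta\le(m+1)\pi$.*

**Proof.** Where $\delta$ is differentiable, the integrand of $\beta$ equals $|\operatorname{Im}\zeta|/|t+\zeta|^2$ for a point $\zeta\in G$ nearest to $-t$. By (7),

$$\beta\le\int_0^{2\nu}\frac{dt}{\delta(t)}+\int_{2\nu}^\infty\frac{\nu\,dt}{(t-\nu)^2}\le\log(3\kappa)+1.$$

A fixed pair $\zeta,\bar\zeta$ contributes at most $|\arg\zeta|<\pi$, and real points contribute nothing. This settles finite sets.

In the coordinates $(\operatorname{Re}\zeta,|\zeta|^2)$ the inequalities (8) define a convex polygonal region with at most $m+1$ vertices, and $|t+\zeta|^2$ is affine with gradient $(2t,1)$. A non-real nearest point is a local minimizer on this region. Hence it is a vertex, except for finitely many $t$. □

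## 3 Search Directions

The search directions are obtained from auxiliary points. We write pairs of vectors as $n\times2$ matrices $Z=(v,z)$ and put $P(y)=(f(y),y)$. For real $a<b$ let

$$Q_{a,b}(u)=\frac{(u-a)(u-b)}{b-a},\qquad
K_{a,b}=\frac1{b-a}\begin{pmatrix}1&\frac{a+b}2\\ \frac{a+b}2&ab\end{pmatrix}.$$

Then $Q_{a,b}(u)=(-u,1)K_{a,b}(-u,1)^T$ and $\det K_{a,b}=-\frac14$. The corresponding quadratic form is

$$[Z]_{a,b}=\operatorname{tr}\big(ZK_{a,b}Z^T\big)
=\frac{\left\|v+\frac{a+b}2z\right\|^2-\left(\frac{b-a}2\right)^2\|z\|^2}{b-a}.\tag{9}$$

**Definition 3.1** An *$[a,b]$-solver* for $f$ is a rule $S$ that assigns to every pair $Z$ a pair $S(Z)=P(y)$ with

$$[S(Z)-Z]_{a,b}\le0.$$

Thus, with $c=(a+b)/2$, the equation $f(y)+cy=v+cz$ is solved up to a residual of norm $\frac{b-a}2\|y-z\|$. We need a short interval around zero. Long intervals are easy.

**Lemma 3.2** *Let $\|f'\|\le\nu$ everywhere, $b-a\ge2\nu$ and $c=(a+b)/2\ne0$. Then*

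$$S(v,z)=P\big(z-(f(z)-v)/c\big)\tag{10}$$

*is an $[a,b]$-solver.*

**Proof.** The new point $y$ satisfies $f(y)-v+c(y-z)=f(y)-f(z)$. The norm of this vector is at most $\nu\|y-z\|$. Apply (9). □

The next lemma moves the interval at the price of doubling the work.

**Lemma 3.3** *Let $a<b$, $l<r$, $a'<b'$ and $\lambda>0$ satisfy*

$$Q_{a,b}+Q_{l,r}=\lambda Q_{a',b'},\tag{11}$$

*and let $[P(y)-P(y')]_{l,r}\ge0$ for all $y,y'$. Put $W=K_{l,r}(K_{a,b}+K_{l,r})^{-1}$. If $S'$ is an $[a',b']$-solver, then*

$$S(Z)=S'\big(Z+(S'(Z)-Z)W\big)\tag{12}$$

*is an $[a,b]$-solver.*

**Proof.** Write $K=K_{a,b}$, $C=K_{l,r}$ and $K'=K_{a',b'}$, so that $K+C=\lambda K'$. The three matrices $K,C,K'$ have the same determinant, and the adjugate of a $2\times2$ matrix is linear in its entries. Hence $K^{-1}+C^{-1}=\lambda K'^{-1}$ and

$$WK=(K^{-1}+C^{-1})^{-1}=K'/\lambda.$$

Since $W(K+C)=C$, expansion gives for all pairs $X,Y$

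$$XKX^T+(X-Y)C(X-Y)^T=(X-YW)(K+C)(X-YW)^T+YWKY^T.$$

Taking traces we obtain

$$[X]_{a,b}+[X-Y]_{l,r}=\lambda[X-YW]_{a',b'}+\lambda^{-1}[Y]_{a',b'}.$$

Insert $Y=S'(Z)-Z$ and $X=S(Z)-Z$. Each term on the right belongs to one call of $S'$ and is non-positive. The second term on the left is non-negative by assumption. □

The matrix $WK$ is the parallel sum of $K$ and $C$ [2]. For monotone $f$ and $a=0$, Definition 3.1 is the inequality on which the analysis of anchored methods rests [16, 17]. The idea of composing such methods is the subject of [18], and we do not claim this special case as new. The point of Lemma 3.3 is that each level of the composition may use a different inequality for $f$.

A *plan* consists of $2\times2$ matrices $W_0,\ldots,W_{J-1}$ and a number $c\ne0$. It defines $S_J$ by (10), and $S_j$ by (12) with $S'=S_{j+1}$ and $W=W_j$. A *cycle* maps $z$ to the point $z^+$ with $P(z^+)=S_0(0,z)$. It needs $N=2^{J+1}$ function values, $2J+O(1)$ stored vectors and no dot products.

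We run cycles one after the other, starting from $x_0$. Let $y_1=x_0,y_2,\ldots$ be the points at which $f$ is evaluated, so that cycle $i$ ends at $y_{iN}$. By induction from (10) and (12),

$$y_k\in x_0+\operatorname{span}\big(f(y_1),\ldots,f(y_{k-1})\big),\tag{13}$$

with coefficients that depend only on the plan, and continuously so. Our search direction is $q=y_k-x_{k-1}$, as in residual smoothing (see [15, Section 3]).

## 4 Function Values and Errors

In this section $G$ is admissible and $f\in\mathcal F(\nu,G)$. First (4) is converted into inequalities between two points.

**Lemma 4.1** *Equation (1) has a unique solution $x$. For all $t\ge0$ and $y,y'\in\mathbb R^n$,*

$$\|f(y)-f(y')+t(y-y')\|\ge\delta(t)\|y-y'\|.\tag{14}$$

**Proof.** By Hadamard's theorem [11, Section 5.3], a continuously differentiable map of $\mathbb R^n$ into itself with uniformly bounded inverse Jacobians is a diffeomorphism onto $\mathbb R^n$. This applies to $y\mapsto f(y)+ty$. The derivative of the inverse map has norm at most $1/\delta(t)$ everywhere, so $1/\delta(t)$ is a Lipschitz constant for the inverse. □

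In particular the minima in Definition 2.1 exist. From now on $\varepsilon=\delta(0)/3$.

**Lemma 4.2** *If $S$ is a $[-\varepsilon,\varepsilon]$-solver and $P(z^+)=S(0,z)$, then*

$$\|f(z^+)\|\le\tfrac12\|f(z)\|,\qquad\|z^+-x\|\le\tfrac12\|z-x\|.\tag{15}$$

**Proof.** By (14) with $t=0$ and by (9),

$$3\varepsilon\|z^+-x\|\le\|f(z^+)\|\le\varepsilon\|z^+-z\|\le\tfrac13\|f(z^+)-f(z)\|.$$

Both statements follow from the triangle inequality. □

## 5 Convergence Estimates

It remains to connect $[-\varepsilon,\varepsilon]$ with a long interval by few steps (11). In Sections 5.1 and 5.2 the set $G$ is admissible.

### 5.1 Choice of the Intervals

Put $T=3\nu$ and, for $0\le t\le T$,

$$\eta(t)=\min(\delta(t),t+\varepsilon),\qquad l(t)=t-\eta(t),\qquad r(t)=t+\eta(t).$$

The function $\eta$ belongs to the set $G\cup\{\varepsilon\}$ as $\delta$ belongs to $G$. Both $l$ and $r$ are non-decreasing, and $-\varepsilon\le l(t)\le\nu$. By (9) and (14), each interval $[l(t),r(t)]$ may serve as $[l,r]$ in Lemma 3.3.

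Define

$$h(u,t)=-Q_{l(t),r(t)}(u)=\frac{\eta(t)^2-(u-t)^2}{2\eta(t)},\qquad
w(u)=\max_{0\le t\le T}h(u,t).$$

A maximizing $t$ is called *optimal at $u$*. The function $w$ is locally Lipschitz, is positive on $[0,T]$, and tends to $-\infty$ as $u\to\infty$. Where $h(u,t)>0$, we have $l(t)<u<r(t)$ and

$$\frac1{h(u,t)}=\frac1{u-l(t)}+\frac1{r(t)-u},\qquad h(u,t)<u-l(t).\tag{16}$$

The quotient $1/w$ is the smallest hyperbolic density among the discs with diameters $[l(t),r(t)]$. This construction is due to Thurston and to Kulkarni and Pinkall [10]. The next lemma is a version of the known splitting of their metric into length and bending.

**Lemma 5.1** *We have $\displaystyle\int_\varepsilon^T\frac{du}{w(u)}\le\log(12\kappa)+\beta$.*

**Proof.** Let

$$\Phi(t)=\int_0^t\frac{1+\sqrt{1-\eta'(\tau)^2}}{\eta(\tau)}\,d\tau.$$

From $\delta(t)\le t+3\varepsilon$ we get $1/\eta-1/\delta\le1/(t+\varepsilon)-1/(t+3\varepsilon)$. The integral of this bound over $[0,\infty)$ is $\log3$. The square root vanishes where $\eta\ne\delta$. With (7) it follows that $\Phi(T)\le\log(12\kappa)+\beta$. Thus it suffices to prove

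$$\int_\varepsilon^T\frac{du}{w(u)}\le\Phi(T).\tag{17}$$

First let $G$ be finite. As $l$ is non-decreasing, $\eta(t)=t+\varepsilon$ holds exactly on an interval $[0,t_0]$. The rest of $[0,T]$ splits into finitely many pieces on which $\eta(t)=|t+\zeta|$ with a fixed non-real $\zeta$. On such a piece $\theta=|\arg(t+\zeta)|\in(0,\pi)$ satisfies

$$\eta'=\cos\theta,\qquad\theta'=-\frac{\sin\theta}\eta.$$

Between pieces $\eta'$ can only jump downwards, because $\eta$ is a minimum. So $\theta$ can only jump upwards. Near $T$ we have $\theta<\pi/2$, because $T>\nu$.

Follow the graph of $\theta$ from $(t_0,0)$ to $(T,\pi/2)$, inserting vertical segments at the jumps and at both ends. On this path define

$$u=t-\frac{\eta\cos\theta}{1+\sin\theta},\qquad s=\Phi(t)+\log\tan\frac\theta2.$$

Then $h(u,t)=\eta\sin\theta/(1+\sin\theta)$. Differentiation gives

$$du=\frac{\eta\,d\theta}{1+\sin\theta},\quad ds=\frac{d\theta}{\sin\theta}\qquad\text{on the vertical segments},$$

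$$du=\frac{\sin^2\theta\,dt}{1+\sin\theta},\quad ds=\frac{\sin\theta\,dt}{\eta}\qquad\text{on the pieces}.$$

Hence $u$ increases from $-\varepsilon$ to $T$, and in both cases

$$ds=\frac{du}{h(u,t)}\ge\frac{du}{w(u)}.\tag{18}$$

At the start of the path $e^{\Phi(t_0)}=\eta(t_0)/\varepsilon$ and $u+\varepsilon\sim\eta(t_0)\theta$. Therefore $e^s/(u+\varepsilon)\to1/(2\varepsilon)$ as $\theta\to0$. This quotient increases along the path, since $h<u+\varepsilon$ by (16). It follows that $s\ge0$ at $u=\varepsilon$. At $u=T$ we have $s=\Phi(T)$. Integration of (18) gives (17).

For general $G$ take increasing finite subsets with dense union, keeping $\varepsilon$ fixed. The corresponding functions $\eta$ and $w$ converge uniformly on $[0,T]$. The functions $\eta(t)^2-t^2$ are minima of affine functions. Hence they are concave, and their derivatives converge almost everywhere. So (17) passes to the limit by dominated convergence. □

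**Lemma 5.2** *There are intervals $[a_j,b_j]$, $j=0,\ldots,J$, and numbers $t_j\in[0,T]$, $\lambda_j>0$ such that*

$$Q_{a_j,b_j}+Q_{l(t_j),r(t_j)}=\lambda_jQ_{a_{j+1},b_{j+1}}\qquad(0\le j<J),\tag{19}$$

$$[a_0,b_0]=[-\varepsilon,\varepsilon],\qquad-\varepsilon\le a_J\le\nu,\qquad b_J\ge3\nu,\qquad2^{J-1}\le12\kappa e^\beta.$$

**Proof.** First we show that optimal parameters are ordered. Let $t$ be optimal at $u$ and $t'$ optimal at $u'>u$, where $w(u),w(u')>0$. Suppose that $t'<t$. Then

$$l(t')\le l(t)<u<u'<r(t')\le r(t).$$

By (16) the function

$$\frac1{h(y,t)}-\frac1{h(y,t')}
=\frac{l(t)-l(t')}{(y-l(t))(y-l(t'))}-\frac{r(t)-r(t')}{(r(t)-y)(r(t')-y)}$$

is strictly decreasing for $y\in[u,u']$. But it is non-positive at $u$ and non-negative at $u'$. This contradiction shows that $t\le t'$.

The intervals are constructed with the following property:

$$a_j\le l(t)\quad\text{whenever $t$ is optimal at some $u>b_j$ with $w(u)>0$}.\tag{20}$$

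It holds for $j=0$, because $l\ge-\varepsilon$. Let it hold for $[a,b]=[a_j,b_j]$ with $b<T$, and put $Q=Q_{a,b}$. Since $Q(b)=0<w(b)$, there is a smallest $b'>b$ with $Q(b')=w(b')$, and $w>0$ on $[b,b']$. Let $t_j$ be optimal at $b'$. Then

$$b'-b<Q(b')=h(b',t_j)\overset{(16)}<b'-l(t_j).$$

Together with (20) this gives $a\le l(t_j)<b<b'<r(t_j)$.

The convex quadratic polynomial $Q+Q_{l(t_j),r(t_j)}$ is therefore non-negative at $a$, non-positive at $l(t_j)$, negative at $b$ and zero at $b'$. Its other zero $a'$ lies in $[a,l(t_j)]$. With $[a_{j+1},b_{j+1}]=[a',b']$ we obtain (19) and $-\varepsilon\le a_{j+1}\le\nu$. Property (20) for $j+1$ follows from the ordering of optimal parameters.

Now we estimate the length of the step. The Lipschitz function $F=Q/w$ runs from 0 to 1 on $[b,b']$. If $w$ is differentiable at $u\in(b,b')$ and $t$ is optimal there, then

$$w'=\partial_uh(u,t)=\frac{2w}{u-l(t)}-1,\qquad Q'=1+\frac{2Q}{u-a}.$$

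Consequently

$$wF'=Q'-Fw'=1+F+2Q\left(\frac1{u-a}-\frac1{u-l(t)}\right)\overset{(20)}\le1+F.$$

Division by $w(1+F)$ and integration give

$$\log2\le\int_{b_j}^{b_{j+1}}\frac{du}{w(u)}.$$

By Lemma 5.1 there is a first $J$ with $b_J\ge T$, and $(J-1)\log2\le\log(12\kappa)+\beta$. □

### 5.2 Search Direction $q=y_k-x_{k-1}$

**Theorem 5.3** *Let $G$ be admissible. There is a plan, depending only on $\nu$ and $G$, with*

$$N\le48\,\kappa\,e^\beta\le400\,\kappa^2\tag{21}$$

*function values per cycle, such that (15) holds for every $f\in\mathcal F(\nu,G)$ and every $z$. For every $x_0$, all norm-minimizing orthogonalization methods with $q_{k-1,k}=y_k-x_{k-1}$ satisfy*

$$\|f(x_k)\|\le2^{-\lfloor k/N\rfloor}\|f(x_0)\|,\qquad
\|x_k-x\|\le\frac\nu{\delta(0)}\,2^{-\lfloor k/N\rfloor}\|x_0-x\|.\tag{22}$$

*If $G$ consists of $m$ points or has the form (8), then $N\le48e^{(m+1)\pi}\kappa$.*

**Proof.** Take the intervals of Lemma 5.2, the matrices $W_j$ that Lemma 3.3 assigns to (19), and $c=(a_J+b_J)/2>0$. By Lemma 3.2, $S_J$ is an $[a_J,b_J]$-solver. By Lemmas 3.3 and 4.1 and downward induction, $S_0$ is a $[-\varepsilon,\varepsilon]$-solver. Lemma 4.2 gives (15). The bounds for $N=2^{J+1}$ follow from Lemmas 5.2 and 2.3.

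The search space of step $k$ contains $x_{k-1}$ and $y_k$. Hence $\|f(x_k)\|\le\min_{j\le k}\|f(y_j)\|$, which gives the first estimate in (22). The second follows from (14) and $\|f(x_0)\|\le\nu\|x_0-x\|$. □

The minimization need not be carried out accurately. It is enough to take the better of $x_{k-1}$ and $y_k$, so that a step costs one function value. By (13), the estimates also hold for the exact method with the directions $f(y_1),\ldots,f(y_k)$.

The methods of [15] need no parameters. A standard enumeration argument restores this property at the price of an unspecified constant.

**Corollary 5.4** *There is one method, using no information on $\nu$ or $G$, with the following property. For admissible $G$ and $f\in\mathcal F(\nu,G)$, its iterate after $k$ function values satisfies*

$$\|f(x_k)\|\le C\,(2/3)^{k/(2N)}\|f(x_0)\|,$$

*where $N$ is as in (21) and $C$ depends only on $\nu$ and $G$.*

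**Proof.** By (13) and induction with the Lipschitz bound $\nu$, a sufficiently small change of the plan changes $f(z^+)$ by at most $\frac16\|f(z)\|$, uniformly in $f$ and $z$. So some plan with rational entries and $N$ evaluations always reduces $\|f\|$ to at most $2/3$ of its value.

Enumerate all rational plans, and let this plan have the number $i_0$. In round $i$ run a shortest plan among those with number at most $i/2$ that have not been discarded; skip the round if there is none. Accept the result if it achieves the factor $2/3$. Otherwise keep the old point and discard the plan.

Plan $i_0$ is never discarded. Thus each round $i\ge2i_0$ costs at most $N$ values, and the cost of the earlier rounds is bounded in terms of $i_0$. Among the first $i$ rounds at most $i/2$ fail and at most $2i_0$ are skipped. □

### 5.3 Lower Estimates

We assume $0\notin G$, since otherwise the class contains constant maps. Let

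$$H=\{\zeta:\ |\zeta|\le\nu,\ |t+\zeta|\ge\delta(t)\text{ for all }t\ge0\},\qquad
E_k=\inf_p\max_H|p|,$$

where $p$ runs over the polynomials of degree at most $k$ with $p(0)=1$. The set $H$ contains $G$ and $\nu$, but not 0. The following reduction is classical; compare [5, 13].

**Lemma 5.5** *Let a deterministic method start at $x_0=0$ and return $y$ after computing $k$ vectors of the form $f(\xi)$ or $f'(\xi)q$. Then in some dimension there is an affine $f\in\mathcal F(\nu,G)$ with $\|f(x_0)\|=1$ and $\|f(y)\|\ge E_{2k+1}$.*

**Proof.** We may assume $E_{2k+1}>0$. By the minimax theorem there is a probability measure $\gamma$ on $H$ with $\int|p|^2d\gamma\ge E_{2k+1}^2$ for all $p$ of degree at most $2k+1$ with $p(0)=1$. Only finitely many moments occur. By Carathéodory's theorem we may take $\gamma$ to consist of finitely many masses $\gamma_i$ at points $\zeta_i$.

Let $A$ be block diagonal, with the $i$-th block the multiplication by $\zeta_i$ on $\mathbb C=\mathbb R^2$. Let $g$ have the blocks $\sqrt{\gamma_i}$. For every orthogonal $U$ the map $f(y)=U^T(AUy+g)$ belongs to $\mathcal F(\nu,G)$. Put $\mathcal K_i=\operatorname{span}(g,\ldots,A^{i-1}g)$. Then $\|f(y)\|\ge E_{2k+1}$ whenever $Uy\in\mathcal K_{2k+1}$. Moreover $\dim\mathcal K_i=i$ for $i\le2k+1$, since an invariant Krylov space would contain $A^{-1}g$.

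We construct $U$ while the method runs. Before request $j$, it is fixed on a subspace that it maps onto $\mathcal K_{2j-2}$. Enlarge this subspace by one dimension so that it contains the requested vector $\xi$ or $q$, and extend $U$ isometrically onto $\mathcal K_{2j-1}$. A further extension onto $\mathcal K_{2j}$ determines the answer. At the end the same procedure gives $Uy\in\mathcal K_{2k+1}$, and $U$ is completed arbitrarily. □

**Theorem 5.6** *If $G$ is admissible, then*

$$E_k\ge\left(\frac{\kappa-1}{\kappa+1}\right)^k.\tag{23}$$

*Hence a method as in Lemma 5.5 that reduces $\|f\|$ by the factor $e^{-D}$ on all of $\mathcal F(\nu,G)$ needs $k\ge(\kappa-1)D/4-1/2$. If $G$ meets $(-\infty,0)$, then $E_k=1$ for all $k$, and no such method guarantees any reduction independently of the dimension.*

**Proof.** Let $-t_*\in G$ with $t_*>0$. Every point $\zeta$ of the circle with diameter $[-t_*,\nu]$ satisfies

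$$|t+\zeta|\ge\min(|t-t_*|,t+\nu)\ge\delta(t).$$

Thus $H$ contains a circle enclosing 0, and the maximum principle gives $E_k=1$.

Now let $G$ be admissible. We may assume $\kappa>1$, so that $H\ne\{\nu\}$. The complement $\Omega$ of $-H$ in the Riemann sphere is the union of $\{|z|>\nu\}$ and the discs $\{|z-t|<\delta(t)\}$, $t\ge0$. The map $\phi(z)=z/(z+\nu)$ has its pole outside $\Omega$. So $\phi(\Omega)$ is a union of discs and half-planes that are symmetric about the real axis. Each of them meets $[0,1]\subset\phi(\Omega)$. Hence $\phi(\Omega)$ retracts vertically onto a real interval and is simply connected.

Let $\Psi$ map $\Omega$ conformally onto the unit disc, with $\Psi(\infty)=0$ and with real values on the real axis. The hyperbolic density $\varrho=2|\Psi'|/(1-|\Psi|^2)$ satisfies

$$\log\frac{1+|\Psi(0)|}{1-|\Psi(0)|}=\int_0^\infty\varrho(t)\,dt.\tag{24}$$

Fix $t\ge0$ and $\zeta\in G$ with $|t+\zeta|=\delta(t)$. If $\zeta\ne\nu$, write $\phi(-\zeta)=a+ib$. Then $\phi(\Omega)$ omits the rays $\{a+iy:|y|\ge|b|\}$. Their complement has hyperbolic density $1/|u-a-ib|$ at real $u$. Indeed, for $b\ne0$ it is the image of the strip $|\operatorname{Im}s|<\pi/2$ under $a+|b|\sinh s$, and for $b=0$ it consists of two half-planes. The Schwarz–Pick lemma gives

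$$\varrho(t)\ge\frac{\phi'(t)}{|\phi(t)-\phi(-\zeta)|}
=\frac{|\nu-\zeta|}{(t+\nu)|t+\zeta|}\ge\frac1{\delta(t)}-\frac1{t+\nu}.$$

For $\zeta=\nu$ the right-hand side is zero, so the final bound holds as well. By (5) and (24), $|\Psi(0)|\ge(\kappa-1)/(\kappa+1)$.

For $p$ of degree at most $k$ the function $p(-z)\Psi(z)^k$ is holomorphic in $\Omega$. The maximum principle gives $|p(0)|\,|\Psi(0)|^k\le\max_H|p|$, which proves (23). The bound for $k$ follows from Lemma 5.5 and $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$. □

Thus for bounded $\beta$ and $\kappa\ge2$ the cost per digit on $\mathcal F(\nu,G)$ has exactly the order $\kappa$. The nonlinear systems of the class are then harder than the linear ones by at most a constant factor.

## 6 Examples

### 6.1 Bounds for the Symmetric Part and the Singular Values

Let (2) hold everywhere with $\mu$ of either sign, and let $\|f'(\xi)z\|\ge\rho\|z\|$, where $-\rho<\mu\le\rho\le\nu$. This is (4) with $G=\{\mu+i\sqrt{\rho^2-\mu^2}\}$, that is, with $\delta(t)^2=t^2+2\mu t+\rho^2$. Integration gives

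$$\kappa=\frac{2\nu}{\mu+\rho},\qquad\beta=\arccos\frac\mu\rho<\pi.$$

So the optimal order is $\nu/(\mu+\rho)$, and at $\mu=-\rho$ no dimension-independent rate is left. For $\rho=\mu$ we have just the assumptions of (3), imposed everywhere, and $N\le48\nu/\mu$. For $\mu<0$ the bounds give the cohypomonotonicity modulus $-\mu/\rho^2$, which lies in the range of [1] only if $-\mu<\rho^2/\nu$.

This example also covers the regime of large Reynolds numbers in [15, Theorem 6.6]. Let $M$ and $S$ be the symmetric and skew-symmetric parts of $f'$. The condition $z^TS^2z\ge\rho^2\|z\|^2$ printed there forces $S=0$, so we read it as a lower bound for $\|Sz\|$. If everywhere

$$\|M\|\le\Lambda,\qquad\rho_0\|z\|\le\|Sz\|\le\rho_1\|z\|,\qquad\rho_0>2\Lambda,$$

then we may take $\mu=-\Lambda$, $\rho=\rho_0-\Lambda$ and $\nu=\rho_1+\Lambda$. This gives $N=O\big((\rho_1+\Lambda)/(\rho_0-2\Lambda)\big)$, with no sign condition on $M$ and no bound for $f''$.

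### 6.2 Bounds for the Angle

Let the singular values of $f'$ lie in $[\rho,\nu]$ with $0<\rho<\nu$. Let the angle between $z$ and $f'(\xi)z$ be at most $\pi-\alpha$, where $0<\alpha<\pi/2$. By (6) we may take

$$G=\{\zeta:\ \rho\le|\zeta|\le\nu,\ |\arg\zeta|\le\pi-\alpha\}.$$

Then $\delta(t)=t\sin\alpha$ for $\rho\le t\cos\alpha\le\nu$. Outside this range the nearest point is a corner of $G$. Integration over the three ranges gives

$$\kappa=\frac2{1-\cos\alpha}\left(\frac\nu\rho\right)^{1/\sin\alpha},\qquad
\beta=\pi-\alpha+\cot\alpha\,\log\frac\nu\rho.$$

For fixed $\alpha$, Theorem 5.3 yields $N=O\big((\nu/\rho)^{\cot(\alpha/2)}\big)$.

For a lower estimate let $p$ have degree at most $k$, with $p(0)=1$ and $E=\max_G|p|$. The set $G$ contains half of the circle $|\zeta|=\nu$. The Bernstein–Walsh inequality therefore gives $|p|\le Ee^{c_0k}$ on the whole circle, with an absolute constant $c_0$.

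In the domain $\{|\zeta|<\nu\}\setminus G$ let $\omega$ be the harmonic measure at 0 of the boundary arc outside $G$. Circular arcs of radius $s\in(\rho,\nu)$ and length $2\alpha s$ separate this arc from 0. The Ahlfors–Beurling estimate [9, Section IV.6] gives

$$\omega\le\frac8\pi\exp\left(-\pi\int_\rho^\nu\frac{ds}{2\alpha s}\right)=\frac8\pi\left(\frac\rho\nu\right)^{\pi/(2\alpha)}.$$

Since $\log|p|$ is subharmonic, $0\le\log E+c_0k\omega$. Thus $E_k\ge e^{-c_0k\omega}$. By Lemma 5.5, order $(\nu/\rho)^{\pi/(2\alpha)}$ evaluations per digit are necessary on $\mathcal F(\nu,G)$.

The ratio of the exponents $\cot(\alpha/2)$ and $\pi/(2\alpha)$ is below $4/\pi$ and tends to 1 as $\alpha\to\pi/2$. Moreover,

$$\lim_{\alpha\to\pi/2}\frac{\pi/(2\alpha)-1/\sin\alpha}{\cot\alpha}=\frac2\pi,\qquad
\lim_{\alpha\to0}\frac{\pi\sin\alpha}{2\alpha}=\frac\pi2.$$

Consequently, for the methods of Lemma 5.5, the bounds in (21) cannot be replaced by $O(\kappa e^{c\beta})$ with $c<2/\pi$, nor by $O(\kappa^c)$ with $c<\pi/2$.

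## 7 Discussion

Positive real Jacobians are not needed for an estimate like (3). Under the bounds (4) with admissible $G$, a short recursion in the function values converges globally at a cost between the orders $\kappa$ and $\kappa^2$ per digit. For a fixed number of resolvent inequalities it has the optimal order $\kappa$. For unbounded $\beta$ the optimal order is not determined here: the best coefficient of $\beta$ in (21) lies between $2/\pi$ and 1.

Our assumptions are imposed on all of $\mathbb R^n$, whereas (3) needs its assumptions only on the search line. In particular, the quadratic model problem of [15] has unbounded Jacobians and is not covered as it stands. The lower estimates concern arbitrarily large dimensions and deterministic methods that do not use the transposed Jacobian. The constants have not been optimized, and no numerical experiments have been performed.

## References

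[1] A. Alacaoglu, D. Kim and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.

[2] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 26:576–594, 1969.

[3] W. Azizian, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. In *Proceedings of AISTATS*, 2020.

[4] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580, 2024.

[5] A. W. Chou. On the optimality of Krylov information. *J. Complexity*, 3:26–40, 1987.

[6] M. Eiermann, W. Niethammer and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.*, 47:505–533, 1985.

[7] D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information. arXiv:2104.11096, 2021.

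[8] Yu. L. Gaponenko. The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotone operator. *USSR Comput. Math. Math. Phys.*, 26(4):104–110, 1986.

[9] J. B. Garnett and D. E. Marshall. *Harmonic Measure.* Cambridge University Press, 2005.

[10] R. S. Kulkarni and U. Pinkall. A canonical metric for Möbius structures and its applications. *Math. Z.*, 216:89–129, 1994.

[11] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[12] E. K. Ryu, R. Hannah and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.*, 194:569–619, 2022.

[13] H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.

[14] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 60:237–252, 1995.

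[15] R. Weiss. On solvers for nonlinear large systems. Interner Bericht 69/97, Rechenzentrum der Universität Karlsruhe, 1997.

[16] T. Yoon, J. Kim, J. J. Suh and E. K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. In *Proceedings of ICML*, 2024.

[17] T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *Proceedings of ICML*, 2021.

[18] A theory of composition and duality of extremal optimal fixed-point algorithms. As cited by T. Yoon and N. Loizou in arXiv:2609.36033, 2026; original not consulted.
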